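# UPPER LIPSCHITZ STABILITY OF OPTIMAL SETS IN NONCONVEX MIXED-INTEGER QUADRATIC OPTIMIZATION UNDER A RECESSION CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Klatte's theorem on the upper Lipschitz continuity of optimal sets over polyhedral multifunctions is extended to indefinite quadratic problems with unbounded integer variables. The linear part of the objective and the right-hand sides are perturbed. We impose a condition on recession directions which always holds for rational matrices, and also for real matrices if no variable is integer. Under this condition, the optimal set mapping is locally upper Lipschitzian on a subset of its domain if and only if the infimum function is upper semicontinuous on that subset. The modulus is uniform, and the estimate extends to nearly optimal points. The condition is also necessary for a single inequality system with freely varying right-hand side, provided the objective matrix is copositive on its recession cone.

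## 1. INTRODUCTION

We study how the global solutions of a mixed-integer quadratic program depend on its parameters. Let $s=k+n$ and
$$X=\mathbb Z^k\times\mathbb R^n .$$
Points of $X$ are written $z=(u,x)$, and $u$ is called the *integer part*. For $v\in\mathbb R^s$, the vector of the last $n$ coordinates is denoted by $v_x$. Given a real symmetric $s\times s$ matrix $C$, put
$$f(z,\lambda)=\tfrac12 z^TCz+\lambda^Tz .$$
The problem to be considered is
$$\min_z\{f(z,\lambda)\mid z\in\Gamma(\mu)\cap X\},\qquad y=(\lambda,\mu)\in\mathbb R^s\times\mathbb R^q. \tag{1}$$
Here $\Gamma$ is a *polyhedral multifunction*, that is,
$$\Gamma(\mu)=\bigcup_{i=1}^N\Gamma_i(\mu),\qquad \Gamma_i(\mu)=\{z\in\mathbb R^s\mid A_iz\le b_i(\mu)\},\qquad b_i(\mu)=D_i\mu+b_i(0),$$
with fixed real matrices $A_i$ and $D_i$. Linear complementarity constraints, for example, have this form.

We write $\phi(y)$ for the infimum in (1), $\psi(y)$ for the set of global solutions, and $\operatorname{dom}\psi=\{y\mid\psi(y)\ne\emptyset\}$. Norms are Euclidean, $B$ is the closed unit ball of $\mathbb R^s$, and $B_x=B\cap(\{0\}\times\mathbb R^n)$. Further, $\tau^+=\max\{\tau,0\}$, and $\operatorname{cone}W$ is the set of finite nonnegative combinations of elements of $W$.

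The mapping $\psi$ is *locally upper Lipschitzian* (U.L.) on $\Lambda$ if there is a $\gamma$ such that, for each $y^0\in\Lambda$,
$$\psi(y)\subset\psi(y^0)+\gamma\|y-y^0\|B\quad\text{for all }y\in\Lambda\text{ near }y^0 .$$
It is *Hausdorff upper semicontinuous* at $y^0$ if, for each $\delta>0$, we have $\psi(y)\subset\psi(y^0)+\delta B$ for all $y$ near $y^0$.

Robinson (1981) proved that polyhedral multifunctions are locally U.L. The mapping $\psi$ need not be polyhedral. Nevertheless, for $k=0$ and $C=0$, Klatte (1983, Theorem 1) showed that it is locally U.L. on every $\Lambda\subset\operatorname{dom}\psi$ on which $\phi$ is upper semicontinuous. Klatte (2025) obtained the corresponding result for $k=0$ and arbitrary $C$. Bounded integer variables can be absorbed into the finite union defining $\Gamma$. Unbounded ones produce infinitely many pieces, and then the assertion can fail, as an example in Section 3 shows.

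For mixed-integer problems, Meyer (1974) proved the existence of solutions in the rational linear case. Bank and Hansel (1984) and Bank and Mandel (1988) treated existence and semicontinuity for quadratic objectives under rationality assumptions; see Del Pia and Sommerfeld (2026) for the present state of the existence theory. Quantitative results under convexity assumptions were given by Granot and Skorin-Kapov (1990) and Chen and Han (2012). We know of no earlier upper Lipschitz theorem for indefinite $C$ and unbounded integer variables.

Our aim is to prove such a theorem and to identify the assumption it needs. This assumption, condition (G) below, concerns only $C$ and the matrices $A_i$. It is automatic for $k=0$, so both upper Lipschitz theorems of Klatte are special cases. It also holds whenever $C$ and the $A_i$ are rational. Under (G), the modulus does not depend on the coefficients of the integer variables, and the integer part of a perturbed solution is itself optimal for the unperturbed problem.

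The estimate also covers nearly optimal points. In this respect it is a parametric mixed-integer counterpart of the error bounds of Luo and Tseng (1992) and Luo and Sturm (2000). In Section 3 we show that (G) is necessary for the standard problem with constraints $Az\le b$, provided $C$ is copositive on the recession cone.

## 2. MAIN LIPSCHITZ RESULTS

For a matrix $A$ with rows $a_j^T$, let $A_I$ be the submatrix with row indices in $I$, and define
$$K=\{v\mid Av\le0\},\qquad S=\{v\in K\mid v^TCv=0\},\qquad M(b)=\{z\in X\mid Az\le b\}.$$
We say that $A$ satisfies **condition (G)** if one of the following holds:

- **(G1)** $v^TCv<0$ for some $v\in K\cap X$.
- **(G2)** $v^TCv\ge0$ for all $v\in K$ (that is, $C$ is copositive on $K$), and $S\subset\operatorname{cone}(S\cap X)$.

Under (G1), $f(\cdot,\lambda)$ is unbounded below on every nonempty set $M(b)$. Condition (G2) is modeled on the assumption of Bank and Mandel (1988) that the recession cone has mixed-integer generators. Here only the directions of zero curvature are restricted. The cone $S$ already appears in the existence theorem of Eaves (1971).

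**Lemma 1.** *Condition (G) holds in each of the following cases:*

- *(a) $K\subset X$, in particular if $k=0$;*
- *(b) $A$ and $C$ are rational;*
- *(c) $v^TCv>0$ for all nonzero $v\in K$.*

*Whenever (G2) holds, there are finitely many $r^1,\dots,r^L\in S\cap X$ with $S\subset\operatorname{cone}\{r^1,\dots,r^L\}$.*

**Proof**

Suppose that $C$ is copositive on $K$. Each $v\in S$ minimizes the quadratic form over $K$. Hence the Kuhn–Tucker conditions give
$$Cv\in\operatorname{range}A_I^T,\qquad\text{where } I=\{j\mid a_j^Tv=0\}. \tag{2}$$
Conversely, $A_Iv=0$ and $Cv\in\operatorname{range}A_I^T$ imply $v^TCv=0$. So $S$ is the union of the finitely many polyhedral convex cones
$$S_I=\{v\in K\mid A_Iv=0,\ Cv\in\operatorname{range}A_I^T\}.$$
Under (G2), we express each generator of each $S_I$ by finitely many elements of $S\cap X$. This proves the last assertion.

Cases (a) and (c) are immediate. In case (b), if $C$ is copositive on $K$, then the cones $S_I$ have integer generators, and (G2) holds. Otherwise (G1) holds, because rational points are dense in $K$. ∎

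The next lemma splits a feasible point into a bounded part and a sum of directions of zero curvature. Decompositions of this kind go back to Meyer (1974). For rational quadratic problems, the removal of such directions is used by Del Pia, Dey and Molinaro (2017). We need a version for real data that is uniform in the parameters.

With the vectors of Lemma 1, put $\sigma_l(z,\lambda)=(Cz+\lambda)^Tr^l$. Then
$$f\Big(w+\sum_l m_lr^l,\lambda\Big)-f(w,\lambda)=\sum_l m_l\sigma_l(w,\lambda)+\tfrac12\sum_{l,l'}m_lm_{l'}(r^l)^TCr^{l'} . \tag{3}$$

**Lemma 2.** *Let $A$ satisfy (G2). There is a constant $\alpha$ such that the following holds for all $(\lambda,b)$ for which $f(\cdot,\lambda)$ is bounded below on $M(b)$.*

*(i) We have $\sigma_l(z,\lambda)\ge0$ and $(r^l)^TCr^{l'}\ge0$ for all $z\in M(b)$ and all $l,l'$.*

*(ii) Each $z\in M(b)$ can be written as $z=w+\sum_l m_lr^l$, with integers $m_l\ge0$ and a point $w\in M(b)$ satisfying*
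$$f(w,\lambda)\le f(z,\lambda),\qquad \|w\|\le\alpha\Big(1+\|\lambda\|+\|b\|+\sqrt{f(z,\lambda)^+}\Big).$$

**Proof**

For every integer $m\ge0$, the point $z+mr^l$ lies in $M(b)$ and has value $f(z,\lambda)+m\sigma_l(z,\lambda)$. Thus $\sigma_l(z,\lambda)\ge0$. Copositivity, applied to $r^l+r^{l'}$, gives the other inequality in (i).

Call $w\in M(b)$ *reduced* if there are no index $l$ and integer $m\ge1$ with
$$w-mr^l\in M(b)\quad\text{and}\quad\|w-mr^l\|\le\|w\|-1 .$$
Starting from $z$, finitely many such subtractions lead to a reduced point $w$. By (3) and (i), $f(w,\lambda)\le f(z,\lambda)$.

We claim that there is a $\nu>0$, independent of $b$, such that every reduced $w\in M(b)$ satisfies
$$\|w\|\le\nu(1+\|b\|)\qquad\text{or}\qquad\|w\|^2\le\nu\,w^TCw . \tag{4}$$
If not, there are reduced points $w^t\in M(b^t)$, $t=1,2,\dots$, with
$$\|w^t\|>t(1+\|b^t\|),\qquad (w^t)^TCw^t<\|w^t\|^2/t .$$
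Along a subsequence, $w^t/\|w^t\|$ converges to a unit vector $v$. We have $Av\le0$ and $v^TCv\le0$, so $v\in S$.

Write $v=\sum_l\theta_lr^l$ with $\theta_l\ge0$. Since $v^Tv=1$, some $l$ has $\theta_l>0$ and $v^Tr^l>0$. Fix an integer $m$ with $mv^Tr^l>1$.

If $a_j^Tv=0$, then $a_j^Tr^l=0$, because $a_j^Tr^{l'}\le0$ for all $l'$. If $a_j^Tv<0$, then $b^t_j-a_j^Tw^t\to+\infty$. Consequently $w^t-mr^l\in M(b^t)$ for large $t$. Moreover,
$$\|w^t-mr^l\|-\|w^t\|\to-mv^Tr^l<-1 .$$
So $w^t$ is not reduced for large $t$, and this contradiction proves (4).

In the second case of (4),
$$\frac{\|w\|^2}{2\nu}-\|\lambda\|\,\|w\|\le f(w,\lambda)\le f(z,\lambda),$$
which gives $\|w\|\le2\nu\|\lambda\|+\sqrt{2\nu f(z,\lambda)^+}$. Thus (ii) holds in both cases. ∎

Suppose that all $A_i$ satisfy (G) and that $\phi(y)$ is finite. Then each $A_i$ with $\Gamma_i(\mu)\cap X\ne\emptyset$ satisfies (G2). Apply Lemma 2 to a minimizing sequence lying in one component, and take a cluster point of the resulting points $w$. This shows that the infimum is attained, and that
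$$\psi(y)\ \text{contains a point } z \text{ with }\ \|z\|\le\alpha_0\Big(1+\|y\|+\sqrt{\phi(y)^+}\Big), \tag{5}$$
where $\alpha_0$ is independent of $y$.

Two quantities enter the main theorem. For $z\in\Gamma_i(\mu)\cap X$, let $a_j^T$ $(j\in I)$ be the rows of $A_i$ that are active at $z$, and put
$$\rho_i(z,y)=\min_{\pi\ge0}\Big\|(Cz+\lambda)_x+\sum_{j\in I}\pi_j(a_j)_x\Big\| .$$
Let $\rho(z,y)$ be the least of these numbers over all $i$ with $z\in\Gamma_i(\mu)$. This is the Kuhn–Tucker residual in the continuous variables.

For a given $y^0$, let $\Delta(z)$ be the distance from $z$ to the closed set of those points of $\psi(y^0)$ which have the *same integer part* as $z$. If there are no such points, $\Delta(z)=+\infty$.

**Theorem 1.** *Consider problem (1), and let $A_1,\dots,A_N$ satisfy (G). Then there is a constant $\gamma$ with the following property. For each $y^0\in\operatorname{dom}\psi$ there is an $\varepsilon>0$ such that the conditions*
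$$\|y-y^0\|\le\varepsilon,\qquad z\in\Gamma(\mu)\cap X,\qquad f(z,\lambda)\le\min\{\phi(y),\phi(y^0)\}+\varepsilon \tag{6}$$
*imply*
$$\Delta(z)\le\gamma\Big(\|y-y^0\|+\min\Big\{\rho(z,y),\ \sqrt{f(z,\lambda)-\phi(y)}\Big\}\Big). \tag{7}$$
*The constant $\gamma$ depends only on the matrices $D_i$, the last $n$ columns of the $A_i$, and the lower right $n\times n$ block $Q$ of $C$.*

**Proof**

We use the theorem of Hoffman (1952): for every matrix $G$ there is a constant $\kappa_G$ such that the distance from any $h$ to a nonempty set $\{h'\mid Gh'\le g\}$ is at most $\kappa_G\|(Gh-g)^+\|$.

*Step 1: the constant.* For a matrix $A_i$ and sets $I\subset I^*$ of its row indices, let
$$F=\{h\in\mathbb R^n\mid (a_j)_x^Th=0\ (j\in I),\ \ (a_j)_x^Th\le0\ (j\in I^*\setminus I)\}.$$
Let $\Pi$ be the orthogonal projector onto $\operatorname{span}F$, and put $W=\{h\in F\mid\Pi Qh=0\}$. There are finitely many triples $(i,I,I^*)$. Hence there is a single $\kappa_0>0$ such that
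$$\operatorname{dist}(h,W)\le\kappa_0\big(\|\beta\|+\|\Pi Qh\|\big) \tag{8}$$
whenever $h$ and $\beta$ satisfy
$$(a_j)_x^Th=\beta_j\quad(j\in I),\qquad (a_j)_x^Th\le\beta_j\quad(j\in I^*\setminus I). \tag{9}$$
Put $\kappa=\kappa_0(1+\max_i\|D_i\|)$ and fix $y^0=(\lambda^0,\mu^0)\in\operatorname{dom}\psi$. We first show that, for some $\varepsilon>0$, condition (6) implies
$$\Delta(z)\le\kappa\big(\|y-y^0\|+\rho(z,y)\big). \tag{10}$$

Suppose this is false. Then there are $y^t\to y^0$ and $z^t\in\Gamma(\mu^t)\cap X$ such that, with $\rho_t=\rho(z^t,y^t)$,
$$f(z^t,\lambda^t)\le\min\{\phi(y^t),\phi(y^0)\}+1/t, \tag{11}$$
$$\Delta(z^t)>\kappa\big(\|y^t-y^0\|+\rho_t\big). \tag{12}$$
We pass to subsequences without relabeling. We may assume that $\rho_t=\rho_i(z^t,y^t)$ for a fixed $i$, and that the active set $I$ of $z^t$ in $\Gamma_i(\mu^t)$ is constant. Write $A=A_i$, $b^t=b_i(\mu^t)$ and $b^0=b_i(\mu^0)$. By (11), $\phi(y^t)$ is finite, so $A$ satisfies (G2).

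*Step 2: solutions for $y^0$ that follow $z^t$.* Decompose $z^t$ by Lemma 2. By (11), the points $w$ obtained in this way are bounded. We may assume that each coefficient $m_l$ is either constant or tends to infinity. Let $J$ be the set of indices of the second kind.

Move the terms with $l\notin J$, and one copy of each $r^l$ with $l\in J$, into the bounded part. This gives
$$z^t=w^t+d^t,\qquad d^t=\sum_{l\in J}m_l^tr^l,\qquad 1\le m^t_l\to\infty ,$$
where $w^t$ is bounded, and both $w^t$ and $w^t-r^l$ $(l\in J)$ belong to $M(b^t)$. We may assume that $w^t\to w^*$ and that all $w^t$ have the same integer part as $w^*$. Then $w^*$ and $w^*-r^l$ $(l\in J)$ belong to $M(b^0)$.

Since $f(w^t,\lambda^t)\ge\phi(y^t)$, relations (3) and (11) yield
$$\sum_{l\in J}m_l^t\sigma_l(w^t,\lambda^t)+\tfrac12\sum_{l,l'\in J}m^t_lm^t_{l'}(r^l)^TCr^{l'}\le1/t .$$
Every term is nonnegative by Lemma 2(i). Therefore
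$$\sigma_l(w^*,\lambda^0)=0,\qquad (r^l)^TCr^{l'}=0\qquad(l,l'\in J). \tag{13}$$
Also $f(w^t,\lambda^t)\le f(z^t,\lambda^t)\le\phi(y^0)+1/t$, so $w^*\in\psi(y^0)$. From (3) and (13) we obtain
$$\bar z^t:=w^*+d^t\in\psi(y^0).$$
Now $z^t-\bar z^t=w^t-w^*=(0,h^t)$ with $h^t\to0$. Hence $\Delta(z^t)\to0$, and (12) forces $\rho_t\to0$.

*Step 3: the linear rate.* Let $I^*$ be the active set of $w^*$ in the system $Az\le b^0$. For $j\in I^*$ and $l\in J$, the feasibility of $w^*-r^l$ and the inequality $a_j^Tr^l\le0$ give $a_j^Tr^l=0$. Thus the rows in $I^*$ are active at every $\bar z^t$.

Each remaining row has at least as much slack at $\bar z^t$ as at $w^*$, so its slack is bounded away from zero. Since $h^t\to0$ and $b^t\to b^0$, it follows that $I\subset I^*$. Moreover, $h^t$ satisfies (9) with $\beta=D_i(\mu^t-\mu^0)$. Let $F$, $\Pi$ and $W$ be those of the triple $(i,I,I^*)$.

Put $g=(Cw^*+\lambda^0)_x$ and $g_l=(Cr^l)_x$, so that
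$$g^t:=(C\bar z^t+\lambda^0)_x=g+\sum_{l\in J}m_l^tg_l .$$
If $h\in F$, then $w^*+\tau(0,h)\in M(b^0)$ for small $\tau>0$. The point $w^*$ minimizes $f(\cdot,\lambda^0)$ on $M(b^0)$. By (13) and Lemma 2(i), it also minimizes $\sigma_l(\cdot,\lambda^0)$ on $M(b^0)$ for each $l\in J$. Hence
$$g^Th\ge0,\qquad g_l^Th\ge0\qquad(h\in F,\ l\in J). \tag{14}$$

We have $\Pi(a_j)_x=0$ for $j\in I$. The definition of $\rho_t$ therefore gives
$$\big\|\Pi\big(g^t+Qh^t+(\lambda^t-\lambda^0)_x\big)\big\|\le\rho_t . \tag{15}$$
In particular $\Pi g^t\to0$, so for each $h\in F$,
$$g^Th+\sum_{l\in J}m^t_l\,g_l^Th\to0 .$$
By (14) and $m_l^t\ge1$, this is possible only if $g^Th=0$ and $g_l^Th=0$ for all $l\in J$. Thus $\Pi g^t=0$ *for every $t$*, although $g^t$ may be unbounded. Inequality (15) now yields
$$\|\Pi Qh^t\|\le\|\lambda^t-\lambda^0\|+\rho_t .$$
By (8), there is an $\hat h^t\in W$ with
$$\|\hat h^t-h^t\|\le\kappa\big(\|y^t-y^0\|+\rho_t\big). \tag{16}$$

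Since $\hat h^t\in F$ and $\hat h^t\to0$, the point $\hat z^t=\bar z^t+(0,\hat h^t)$ lies in $M(b^0)$ for large $t$. Using $\Pi\hat h^t=\hat h^t$, we find
$$f(\hat z^t,\lambda^0)=\phi(y^0)+(\hat h^t)^T\Pi g^t+\tfrac12(\hat h^t)^T\Pi Q\hat h^t=\phi(y^0).$$
So $\hat z^t$ belongs to $\psi(y^0)$ and has the same integer part as $z^t$. Then (16) contradicts (12), and (10) is proved.

*Step 4: the square-root bound.* We use a standard regularization argument. Let $(y,z)$ satisfy (6), choose $i$ with $z\in\Gamma_i(\mu)$, and put $\eta=f(z,\lambda)-\phi(y)$. Minimize
$$f(z',\lambda)+\|z'-z\|^2$$
over all $z'\in\Gamma_i(\mu)$ with the same integer part as $z$. A minimizer $z'$ exists, because $f(\cdot,\lambda)\ge\phi(y)>-\infty$ on this polyhedron.

Comparison with $z$ gives $f(z',\lambda)\le f(z,\lambda)$ and $\|z'-z\|\le\sqrt\eta$. The Kuhn–Tucker conditions give $\rho(z',y)\le2\sqrt\eta$. The pair $(y,z')$ again satisfies (6), so (10) implies
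$$\Delta(z)\le\sqrt\eta+\kappa\big(\|y-y^0\|+2\sqrt\eta\big).$$
Together with (10), this proves (7) with $\gamma=2\kappa+1$. ∎

The proof gives no explicit value for $\varepsilon$, which depends on $y^0$. If $n=0$, the theorem says that every point satisfying (6) is exactly optimal for $y^0$.

The first corollary contains the theorems of Klatte (1983, 2025) quoted in the introduction. It also shows that their semicontinuity hypothesis cannot be weakened.

**Corollary 1.** *Let all $A_i$ satisfy (G), and let $y^0\in\Lambda\subset\operatorname{dom}\psi$. With $\phi$ and $\psi$ restricted to $\Lambda$, the following are equivalent:*

- *(a) $\phi$ is upper semicontinuous at $y^0$;*
- *(b) for all $y\in\Lambda$ near $y^0$, and with the $\gamma$ of Theorem 1,*
$$\psi(y)\subset\psi(y^0)+\gamma\|y-y^0\|B_x ; \tag{17}$$
- *(c) $\psi$ is Hausdorff upper semicontinuous at $y^0$;*
- *(d) $\phi$ is continuous at $y^0$.*

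**Proof**

Under (a), each $z\in\psi(y)$ satisfies (6) when $y\in\Lambda$ is near $y^0$. Then (7) gives (b). The implications (b)⇒(c) and (d)⇒(a) are clear.

Assume (c). Choose $z\in\psi(y)$ as in (5), let $z^0$ be a nearest point of $\psi(y^0)$, and put $\delta=\|z-z^0\|$. Then $\delta\to0$ as $y\to y^0$ in $\Lambda$. Expanding $f(z,\lambda)-f(z^0,\lambda^0)$ gives
$$|\phi(y)-\phi(y^0)|\le\|\lambda-\lambda^0\|\,\|z\|+\big(\|C\|(\|z\|+\delta)+\|\lambda^0\|\big)\delta . \tag{18}$$
By (5), the right-hand side is $o(1)\big(1+\sqrt{\phi(y)^+}\big)$. It follows first that $\phi$ is bounded above near $y^0$, and then that (d) holds. ∎

**Corollary 2.** *Let all $A_i$ satisfy (G), and let $\Lambda\subset\operatorname{dom}\psi$ be bounded and convex. If the restriction of $\phi$ to $\Lambda$ is upper semicontinuous, then it is Lipschitzian.*

**Proof**

By Corollary 1, $\phi$ is continuous on $\Lambda$, and (18) holds with $\delta\le\gamma\|y-y^0\|$ for $y\in\Lambda$ near $y^0$. Put $\theta=\sqrt{1+\phi^+}$. By (5) and the boundedness of $\Lambda$, there is a constant $c$ such that
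$$\limsup_{y\to y^0,\ y\in\Lambda}\frac{|\phi(y)-\phi(y^0)|}{\|y-y^0\|}\le c\,\theta(y^0)\qquad\text{for all }y^0\in\Lambda . \tag{19}$$
Since
$$|\theta(y)-\theta(y^0)|\le\frac{|\phi(y)-\phi(y^0)|}{\theta(y)+\theta(y^0)},$$
the corresponding upper limit for $\theta$ is at most $c/2$.

A real function for which this upper limit is at most $c'$ at every point of a segment is Lipschitzian with constant $c'$ on that segment. Hence $\theta$ is Lipschitzian on $\Lambda$, and therefore bounded. The same argument, applied to (19), now shows that $\phi$ is Lipschitzian on $\Lambda$. ∎

For most parameters no continuity hypothesis is needed.

**Corollary 3.** *Let all $A_i$ satisfy (G), and let $y^0=(\lambda^0,\mu^0)\in\operatorname{dom}\psi$. Then (17) holds for all $y=(\lambda,\mu^0)$ near $y^0$. If $\mu^0$ lies outside a certain countable union of hyperplanes, determined by $\Gamma$ and $X$ alone, then (17) holds for all $y$ near $y^0$.*

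**Proof**

For each $i$ and each $u\in\mathbb Z^k$, the set
$$P_{i,u}=\{\mu\mid(u,x)\in\Gamma_i(\mu)\text{ for some }x\}$$
is a convex polyhedron. The boundaries of these polyhedra lie in countably many hyperplanes.

Choose $(u,x^0)\in\psi(y^0)$ and $i$ with $(u,x^0)\in\Gamma_i(\mu^0)$. For $\mu\in P_{i,u}$, Hoffman's theorem provides points $(u,x(\mu))\in\Gamma_i(\mu)$ with $x(\mu)\to x^0$ as $\mu\to\mu^0$. So $\phi$ is upper semicontinuous at $y^0$ relative to $\mathbb R^s\times P_{i,u}$.

This set contains $\mathbb R^s\times\{\mu^0\}$. It is a neighborhood of $y^0$ unless $\mu^0$ lies on one of the hyperplanes. Corollary 1 now applies, and (17) is trivial where $\psi(y)$ is empty. ∎

## 3. APPLICATION TO MIXED-INTEGER QUADRATIC PROGRAMS

We now turn to the standard problem
$$\min_z\{f(z,p)\mid Az\le b,\ z\in X\},\qquad y=(p,b), \tag{20}$$
in which all components of $p$ and $b$ are parameters. By Lemma 1, the results of Section 2 apply to (20) whenever $A$ and $C$ are rational. The vectors $p$ and $b$ may be arbitrary real vectors.

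Some assumption on the matrices is needed, even for convex problems without constraints. Consider
$$\min\{(u_1-\sqrt2\,u_2)^2+p^Tu\mid u\in\mathbb Z^2\}.$$
Here $\psi(0)=\{0\}$. Given $\bar u\in\mathbb Z^2$, put $\tau=\bar u_1-\sqrt2\,\bar u_2$ and $p=-2\tau(1,-\sqrt2)^T$. Then $\psi(p)=\{\bar u\}$ and $\phi(p)=-\tau^2$. We can let $\tau\to0$ while $\|\bar u\|\to\infty$. The optimal values then converge, but the solutions escape to infinity.

The next theorem shows that, in the copositive case, this happens whenever (G) fails.

**Theorem 2.** *Consider (20) with real matrices $A$ and $C$, and suppose that $C$ is copositive on $K=\{v\mid Av\le0\}$. The following are equivalent:*

- *(a) $S\subset\operatorname{cone}(S\cap X)$;*
- *(b) $\psi$ is locally U.L. on every $\Lambda\subset\operatorname{dom}\psi$ on which the restriction of $\phi$ is upper semicontinuous;*
- *(c) for every compact $\Lambda\subset\operatorname{dom}\psi$ on which the restriction of $\phi$ is continuous, the restriction of $\psi$ is Hausdorff upper semicontinuous.*

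*If (a) fails, there is a sequence $y^t\to y^0$, with all these points in $\operatorname{dom}\psi$, such that $\phi(y^t)\to\phi(y^0)$ and*
$$\inf\{\|z-z'\|\mid z\in\psi(y^t),\ z'\in\psi(y^0)\}\to\infty . \tag{21}$$

**Proof**

Corollary 1 gives (a)⇒(b), and (b)⇒(c) is clear. A sequence as in the last assertion violates (c) for $\Lambda=\{y^0,y^1,y^2,\dots\}$. It therefore suffices to construct such a sequence when (a) fails.

Choose $v\in S\setminus\operatorname{cone}(S\cap X)$, and put $I=\{j\mid a_j^Tv=0\}$ and $V=\ker A_I$. For $h\in V$ and small $|\tau|$ we have $v+\tau h\in K$. By (2), $h^TCv=0$, and hence
$$0\le(v+\tau h)^TC(v+\tau h)=\tau^2h^TCh .$$
So the quadratic form is positive semidefinite on $V$, and
$$V_0=\{h\in V\mid h^TCh=0\}$$
is a linear subspace. It contains $v$, and $V_0\cap K\subset S$. Let $U=\operatorname{span}(V_0\cap X)$.

We claim that $v\notin U$. Suppose that $v\in U$. The rows in $I$ vanish on $U$, and the other rows are strictly negative at $v$. Thus $v$ is an interior point of $K\cap U$ relative to $U$. Choose a basis of $U$ from $V_0\cap X$. Then $v$ is a convex combination of points of $K\cap U$ having rational coordinates in this basis. Since $X$ is an additive group, each of these points has a positive multiple in $S\cap X$. This contradicts the choice of $v$.

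Put $p^0=-\sum_{j\in I}a_j$ and $y^0=(p^0,0)$. For $h\in K$,
$$f(h,p^0)=\tfrac12h^TCh-\sum_{j\in I}a_j^Th\ge0,$$
with equality if and only if $h\in V_0\cap K$. Consequently
$$\phi(y^0)=0,\qquad\psi(y^0)=V_0\cap K\cap X\subset U .$$

Dirichlet's theorem on simultaneous approximation, applied to the first $k$ coordinates of $tv$ for $t=1,2,\dots$, gives integers $m_t\to\infty$ and vectors $e^t\to0$ with
$$z^t:=m_tv+e^t\in X . \tag{22}$$
Let $p^t=p^0-Ce^t$ and $y^t=(p^t,Ae^t)$. Then $y^t\to y^0$, and the feasible set for $y^t$ is $(e^t+K)\cap X$. A direct calculation shows that
$$f(e^t+h,p^t)=f(h,p^0)+\omega_t,\qquad \omega_t=(p^0)^Te^t-\tfrac12(e^t)^TCe^t .$$
Since $m_tv\in V_0\cap K$, the point $z^t$ is optimal for $y^t$. Therefore
$$\phi(y^t)=\omega_t\to0,\qquad \psi(y^t)=\big(e^t+(V_0\cap K)\big)\cap X .$$
Every $z\in\psi(y^t)$ satisfies $z-z^t\in V_0\cap X\subset U$. Hence
$$\operatorname{dist}(z,U)=\operatorname{dist}(z^t,U)\ge m_t\operatorname{dist}(v,U)-\|e^t\|\to\infty .$$
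As $\psi(y^0)\subset U$, this proves (21). ∎

The copositivity assumption excludes only problems for which $\operatorname{dom}\psi$ has empty interior. To see this, let $v\in K$ with $v^TCv<0$, let $z$ be feasible for $(p,b)$, and take $z^t$ as in (22). If every component of $b$ is increased by some $\delta>0$, then $z+z^t$ is feasible for large $t$, and $f(z+z^t,p)\to-\infty$. Thus Theorem 2 applies whenever (20) is solvable on some nonempty open set of parameters. We do not classify the remaining degenerate problems, in which $C$ is not copositive on $K$ and (G1) fails.

Finally, the form of the estimate (7) cannot be relaxed in two respects. The function $x^2$ on $\mathbb R$ shows that the square root cannot be replaced by a higher power of the optimality gap. The restriction to nearly optimal points in (6) is needed even when $k=0$ and $y=y^0$. Indeed, the problem
$$\min\{x_1x_2+x_1^2-2x_1\mid x_1\ge0,\ x_2\ge0\}$$
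has the unique solution $(1,0)$, while every point $(0,\tau)$ with $\tau\ge2$ has residual $0$ and optimality gap $1$.
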